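# Multidimensional Search with Few Evaluations and its Application to Convex Optimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $g$ be a concave function on a polytope in $\mathbf R^d$ that is affine on each face of a given arrangement of $n$ hyperplanes, where $d$ and the number of facets are fixed. Multidimensional search maximizes $g$ with $O(\log^d n)$ evaluations of the function and a supergradient. We show that $O(\log^3 n)$ evaluations and $O(n\log n)$ further time suffice, on a real RAM that can solve polynomial equations of fixed degree. The method also solves the Lagrangian dual of a matroidal knapsack problem with $O(\log^3 n)$ runs of the greedy algorithm under strict feasibility, and with $O(\log n+\log\log U)$ runs when the data are integers bounded by $U$ and the dual is finite. The further time is $O(n^{1+\delta})$ and $O(n^{1+\delta}\log^\delta U)$, respectively, for any fixed $\delta>0$.

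# 1 Introduction

We first develop a search method (Section 2), then derive bounds for convex optimization (Section 3), and finally turn to Lagrangian relaxation (Section 4). Our starting point is the work of Agarwala and Fernández-Baca [AgFe93], who gave a weighted form of the search technique of [Meg84, Dyer86, Cla86]. Combining it with Cole's method [Cole87], they improved on [Coh91, NPT92] as follows: a concave function computed in time $T$, with its comparisons arranged in a circuit of bounded fan-in, depth $D$ and width $M$, can be maximized in $O((D^d+\log^d M)T)$ time. The exponent $d$ arises because every oracle call of the search is itself an optimization problem in dimension $d-1$. Later work on point location [KLM18, HKLM20] greatly reduced the dependence of the number of calls on $d$, but does not address this recursion.

When the hyperplanes along which the function can bend are known in advance, we make the exponent independent of $d$. For $n$ listed hyperplanes, or those obtained by comparing $n$ affine functions in pairs, $O(\log^3 n)$ evaluations replace $O(\log^d n)$. For the circuits above and a bounded domain, the time becomes $O((D^d+\log^3 M)T+M^{1+\delta})$. The exponent 3 is a gain when $d\ge4$. A variant reaches relative accuracy $\varepsilon$ with $O(\log n+\log\log(1/\varepsilon))$ evaluations. For the duals of matroidal knapsack problems whose integer data have polynomially many bits, it lowers the number of greedy runs from $O(\log^d n)$ to $O(\log n)$, a gain for every $d\ge2$. We do not improve the term $D^d$ for general circuits, nor the tree-width application of [AgFe93].

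The closest earlier work concerns *undecided linear programming*, where an oracle answers a query point with one of the given hyperplanes. Maass and Turán [MaTu94] query centerpoints of the vertices of the arrangement. Their idea gives $O(\log n)$ evaluations in our setting too, but it processes up to order $n^d$ vertices. For undecided linear programs with $d>3$, Ashur and Har-Peled [AsHa21] obtain $O(\log^{d-2}n)$ queries in roughly $n^{1+\delta}$ time. From them we take the plan of eliminating the boundaries of a subdivision and continuing in the one cell that survives. Our main new tool, Lemma 3, finds a single supporting function that disposes of a constant fraction of a family of simplices. It lets many recursive subproblems share their evaluations.

# 2 Multidimensional Search by Evaluations

Throughout, $d$ and $\delta>0$ are fixed. All algorithms are deterministic. As is customary in parametric search, arithmetic on reals and finding the real roots of a polynomial of fixed degree take unit time.

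Let $\mathcal Q\subset\mathbf R^d$ be a bounded, full-dimensional polytope with $O(1)$ facets. Let $\mathcal H$ be a finite set of affine functions that includes those defining the facets. A *face* is a maximal subset of $\mathcal Q$ on which every $h\in\mathcal H$ has constant sign. We assume that $g:\mathcal Q\to\mathbf R$ is continuous, concave, and affine on every face.

An *evaluation* at $\lambda\in\mathcal Q$ returns an affine function $f$ that is *active* at $\lambda$, meaning that $f\ge g$ on $\mathcal Q$ and $f(\lambda)=g(\lambda)$. Faces are relatively open, so $f=g$ on the whole face of $\lambda$.

A *locator* of depth $L$ and cost $S$ adaptively tests the signs of at most $L$ affine functions, not necessarily in $\mathcal H$, at an unknown point of $\mathcal Q$. Points that give the same answers must lie in the same face, and each test must be computable from the earlier answers in time $S$. When exploring its tree of tests, we discard inconsistent branches by linear programming. Sections 3 and 4 give locators of depth $O(\log n)$.

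Running a locator at an unknown maximizer, and answering each test recursively, gives the known bound [Coh91, AgFe93].

**Theorem 1** *Given a locator of depth $L$ and cost $S$, $g$ can be maximized with $O(L^d)$ evaluations and $O(L^dS)$ further time.*

We shall prove the following two results.

**Theorem 2** *Given a locator of depth $L$ and cost $S$, a maximizer of $g$ can be found with $O(L^3)$ evaluations and $O(2^{\delta L}S)$ further time.*

**Theorem 3** *Suppose in addition that every function returned by an evaluation varies by at most a given $R$ over $\mathcal Q$. Let $0<\varepsilon\le R/4$ and $L'=L+\log\log(R/\varepsilon)$. Then a point with value at least $\max g-\varepsilon$ can be found with $O(L')$ evaluations and $O(2^{\delta L'}S)$ further time.*

## 2.1 Preliminaries

Put $k=d+1$ and $\mathcal C=\{t(\lambda,1):t\ge0,\ \lambda\in\mathcal Q\}\subset\mathbf R^k$. A nonzero vector $t(\lambda,1)$ *represents* $\lambda$, and affine functions become linear forms. For a *level* $\gamma\in\mathbf R$, define
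$$G(t(\lambda,1))=t\,(g(\lambda)-\gamma).$$
This function is concave and positively homogeneous, so $G(x+y)\ge G(x)+G(y)$. If $f$ is active at the point represented by $x$, then the linear form $\varphi$ corresponding to $f-\gamma$ *supports* $G$ at $x$: that is, $\varphi\ge G$ on $\mathcal C$ and $\varphi(x)=G(x)$.

A polytope in $\mathcal Q$, of any dimension, is *uncut* if no $h\in\mathcal H$ takes both positive and negative values on it. Such polytopes give $G$ a diminishing returns property.

**Lemma 1** *If $p\in\mathcal C$ and $y,y'$ lie in the cone over an uncut polytope, then*
$$G(p+y'+y)-G(p+y')\le G(p+y)-G(p).$$

**Proof:** Let $\psi(a,b)=G(p+ay+by')$ on the unit square. The lines $h(p)+a\,h(y)+b\,h(y')=0$ divide the square into polygons on which $\psi$ is affine. Since $h(y)h(y')\ge0$, each line has a normal with nonnegative coordinates. For all but finitely many $a$, the segment from $(a,0)$ to $(a,1)$ meets the lines transversally and one at a time. By continuity and concavity, each crossing changes the gradient by a nonpositive multiple of that normal. Hence $\partial\psi/\partial a$ is no larger at $(a,1)$ than at $(a,0)$. Integrate over $a$. □

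The next lemma rests on the isotropic position of Barthe [Bar98] and Forster [For02], which was brought to point location in [KLM18]. Put $a=1/(2k)$, $\rho=a/(2\sqrt k)$ and $\kappa=a/8$.

**Lemma 2** *Given nonzero $y_i\in\mathcal C$, $i\in\Gamma$, one can find in $|\Gamma|^{O(1)}$ time a set $\Gamma'\subseteq\Gamma$ of size at least $|\Gamma|/k$ and a Euclidean norm on $V=\mathrm{span}\{y_i:i\in\Gamma'\}$ with the following properties. For $i\in\Gamma'$ let $u_i=y_i/|y_i|$, and let $z$ be their average. Let $P\subset V$ be a cube of side $2\rho$ centered at $0$, and let $E=z+P$.*

*(F1) $E\subset\mathcal C\setminus\{0\}$, every $e\in E$ has $|e|\le2$, and $z-\rho u_i\in E$ for all $i\in\Gamma'$.*

*(F2) If a linear form $\varphi$ is nonpositive at some point of $E$, then $\varphi(u_i)\le-\kappa|\varphi|$ for at least $\kappa|\Gamma'|$ indices $i\in\Gamma'$. Here $|\varphi|$ is the norm of $\varphi$ on $V$.*

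We call these objects a *frame* for the $y_i$.

**Proof:** By [HKLM20, Corollary 4.20], some subspace $V$ contains at least $|\Gamma|/k$ of the $y_i$ and has an invertible linear map $A$ for which the vectors $v_i=Ay_i/\|Ay_i\|$, $y_i\in V$, satisfy
$$\operatorname{avg}_i\langle v_i,v\rangle^2\ge\tfrac34\|v\|^2/\dim V\qquad(v\in V).$$
To find such a map, try every subspace spanned by some of the $y_i$, and fix a grid of sufficiently small constant mesh. The grid cells containing the $v_i$ are determined by the signs of $O(|\Gamma|)$ polynomials of degree at most two in the entries of $A$. Compute one matrix for each realizable sign pattern of these polynomials and $\det A$. This takes polynomial time because the number of variables is fixed [BPR06]. One of these matrices satisfies the inequality with $1/2$ in place of $3/4$. Use it to define $|x|=\|Ax\|$.

Since $|\varphi(u_i)|\le|\varphi|$, we obtain $\operatorname{avg}|\varphi(u_i)|\ge a|\varphi|$ for all $\varphi$. Equivalently, $\{\operatorname{avg}\xi_iu_i:|\xi_i|\le1\}$ contains the ball of radius $a$. The cube $P$ lies between the balls of radii $\rho$ and $a/2$. So every point of $E$ has the form $\operatorname{avg}(1+\xi_i)u_i$ with $|\xi_i|\le1/2$, and (F1) follows.

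Under the hypothesis of (F2), $\varphi(z)\le a|\varphi|/2$. The negative parts of the $\varphi(u_i)$ therefore average at least $a|\varphi|/4$. None exceeds $|\varphi|$, so at least a fraction $a/8$ of them are at least $a|\varphi|/8$. □

For any fixed $\eta>0$, a grid lets us select a constant fraction of any family of unit vectors so that their pairwise distances are at most $\eta$. We call this *$\eta$-clustering*.

We also need *ray searches*. Let $c,e\in\mathcal C$ with $G(e)<0$ and $G(c)>-\ell$. There is a unique $t^*>0$ with $G(c+t^*e)=-\ell$, and one evaluation compares any $t>0$ with $t^*$. Run the locator on the point represented by $c+t^*e$. A test $h$ either has constant sign on the open ray or vanishes at a single $t_h=-h(c)/h(e)>0$, which we compare with $t^*$. In the end we have either hit $t^*$ or found an open interval around it whose points lie in one face. In the second case one more evaluation gives a linear equation for $t^*$. The total is $O(L)$ evaluations.

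## 2.2 Eliminating Many Simplices at Once

Put $B=2^{k+2}/\rho$, $\theta=(4B+9)/\kappa$ and $\eta=\rho/(2^k\theta)$.

**Algorithm** PROBE

**Input:** A level $\gamma$ and uncut simplices $\sigma_1,\dots,\sigma_m$. The vertices of $\sigma_i$ are represented by $y_{i1},\dots,y_{ik}$, with repetitions allowed.

**Output:** Either a point $\lambda\in\mathcal Q$ with $g(\lambda)\ge\gamma$, or an affine $f\ge g$ such that $f<\gamma$ on $\Omega(m)$ of the simplices.

Start with $c_0=0$ and $\Gamma_0=\{1,\dots,m\}$. Do Steps 1–3 for $j=1,\dots,k$, and then do Step 4.

**Step 1.** Compute a frame $\Gamma',u_i,z,P_j,E$ for the vectors $y_{ij}$, $i\in\Gamma_{j-1}$. If a vertex $e$ of $E$ has $G(e)\ge0$, return the point it represents.

**Step 2.** For each vertex $e$ of $E$, solve $G(c_{j-1}+te)=-2^{j-1}$ by a ray search. Let $2\tau_j$ be the smallest solution, attained at $e^\circ$. Set $c_j=2c_{j-1}+\tau_jz$. If $G(c_j)\ge0$, return the point represented by $c_j$.

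**Step 3.** Let $\varphi$ support $G$ at $c_{j-1}+2\tau_je^\circ$. Keep the $i\in\Gamma'$ with $\varphi(u_i)\le-\kappa|\varphi|$, and $\eta$-cluster them to obtain $\Gamma_j$. For $i\in\Gamma_j$, set $w_{ij}=\theta\tau_ju_i$ and double every $w_{il}$ with $l<j$.

**Step 4.** Choose any $i^\circ\in\Gamma_k$. Return a function active at the point represented by $p=c_k+2\sum_lw_{i^\circ l}$.

**Lemma 3** PROBE *uses $O(L)$ evaluations and meets its output condition, whichever active functions the evaluations return.*

**Proof:** A returned point clearly has value at least $\gamma$, and there are $O(1)$ ray searches. Let $\mathcal Z_j=c_j+\sum_{l\le j}\tau_lP_l$, a set symmetric about $c_j$. We prove that after each completed iteration $j$:

(I1) $\mathcal Z_j\subset\mathcal C$ and $G\ge1-2^j$ on $\mathcal Z_j$.

(I2) $2(w_{il}-w_{i'l})\in\tau_lP_l$ for $i,i'\in\Gamma_j$ and $l\le j$.

(I3) $G(c_j+w_{il})\le-B$ for $i\in\Gamma_j$ and $l\le j$.

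These hold for $j=0$. In iteration $j$ write $c=c_{j-1}$ and $\tau=\tau_j$. By (I1), $G(c)>-2^{j-1}$, so the ray searches are well defined. By concavity, $G(c+te)\ge-2^{j-1}$ for all $e\in E$ and $0\le t\le2\tau$. Superadditivity then gives
$$G\ge1-2^j\quad\text{on}\quad W=\mathcal Z_{j-1}+c+\{te:0\le t\le2\tau,\ e\in E\}\subset\mathcal C.\tag{1}$$
Since $\mathcal Z_j=\mathcal Z_{j-1}+c+\tau E\subseteq W$, (I1) holds. Condition (I2) holds because the vector in question has norm at most $2^k\theta\eta\tau_l=\rho\tau_l$ in the $l$th frame. For (I3) there are two cases.

**Case I: $l=j$.** The form $\varphi$ of Step 3 satisfies $\varphi(c)\ge G(c)\ge1-2^{j-1}$. Hence
$$-2\tau\varphi(e^\circ)=\varphi(c)+2^{j-1}\ge\max\{1,\varphi(c)\}.$$
In particular (F2) applies, so $|\Gamma_j|=\Omega(|\Gamma_{j-1}|)$. With $N=\tau|\varphi|$, the same inequality gives $4N\ge\max\{1,\varphi(c)\}$. Thus, for $i\in\Gamma_j$,
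$$G(c_j+w_{ij})\le2\varphi(c)+\tau\varphi(z)+\theta\tau\varphi(u_i)\le(9-\theta\kappa)N=-4BN\le-B.$$

**Case II: $l<j$.** Here $w_{il}$ denotes the vector before doubling. Fix $i\in\Gamma_j$ and let $x(t)=2c+2w_{il}+tz$ for $0\le t\le\tau$. By induction $G(x(0))\le-2B$, and we must show that $G(x(\tau))\le-B$.

For $i'\in\Gamma'$, put $b(t)=x(t)-2w_{i'l}$ and $e=z-\rho u_{i'}\in E$. By (I2) for $j-1$, the vectors $b(t)$, $2c_j-b(t)$ and $b(t)+\tau e$ all lie in $W$. Since $G(c_j)<0$, (1) yields
$$-2^k\le G(b(t))\le2G(c_j)-G(2c_j-b(t))\le2^k.\tag{2}$$
Also $G(b(t)+\tau e)\ge-2^k$. By concavity, therefore,
$$G(b(t)+\xi e)\ge G(b(t))-2^{k+1}\xi/\tau\qquad(0\le\xi\le\tau).\tag{3}$$

Let $\varphi_t$ support $G$ at $x(t)$, and let $0<\xi<t$. Note that $b(t)-\xi\rho u_{i'}=b(t-\xi)+\xi e\in\mathcal C$, and that $u_{i'}$ and $w_{i'l}$ lie in the cone over $\sigma_{i'}$. Using the support property, then Lemma 1, then (3), we get
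$$\begin{aligned}\xi\rho\,\varphi_t(u_{i'})&\le G(x(t))-G(x(t)-\xi\rho u_{i'})\\&\le G(b(t))-G(b(t-\xi)+\xi e)\\&\le G(b(t))-G(b(t-\xi))+2^{k+1}\xi/\tau.\end{aligned}$$
So, for all but finitely many $t$,
$$\rho\,\varphi_t(u_{i'})\le\frac{d}{dt}G(b(t))+\frac{2^{k+1}}{\tau}.$$
Average this over $i'\in\Gamma'$. The left side becomes $\rho\,\varphi_t(z)=\rho\,\frac{d}{dt}G(x(t))$. Integrating over $[0,\tau]$ and applying (2) to each $i'$ gives
$$G(x(\tau))-G(x(0))\le2^{k+2}/\rho=B.$$
This proves (I3).

Finally, let $\varphi$ support $G$ at the point $p$ of Step 4, and let $i\in\Gamma_k$. By (I2), $q=p-2\sum_lw_{il}$ lies in $\mathcal Z_k$. For each $l$, Lemma 1, superadditivity, (I1) and (I3) give
$$\begin{aligned}2\varphi(w_{il})&\le G(p)-G(p-2w_{il})\le G(q+2w_{il})-G(q)\\&\le2G(c_k+w_{il})-G(2c_k-q)-G(q)\le-2B+2^{k+1}<0.\end{aligned}$$
Each $w_{il}$ is a positive multiple of $y_{il}$. Hence the returned function is below $\gamma$ at every vertex of $\sigma_i$, and so on all of $\sigma_i$. □

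We would like both outputs of PROBE at the same level. Megiddo's parametric search [Meg79, Meg83] provides this, even though the outcome need not be monotone in $\gamma$. Let $s=\lceil\delta'L\rceil$, where the constant $\delta'\in(0,1)$ is chosen later. Exponents written $O(1)$ depend only on $d$.

**Lemma 4** *Given $\lambda_0\in\mathcal Q$ and $m\le2^{O(L)}$ uncut simplices, one can find $\lambda\in\mathcal Q$ with $g(\lambda)\ge g(\lambda_0)$ and an affine $f\ge g$ such that $f\le g(\lambda)$ on $\Omega(m)$ of the simplices. This takes $O(L^2)$ evaluations and $(3^smL)^{O(1)}S$ further time.*

**Proof:** Maintain an interval $(\alpha,\beta)$, initially $(g(\lambda_0),\infty)$, and a point of value at least $\alpha$. If $\beta$ is finite, also keep a function returned by PROBE at level $\beta$. A *trial* runs PROBE at some $\gamma\in(\alpha,\beta)$. It sets $\alpha=\gamma$ if a point is returned, and $\beta=\gamma$ otherwise.

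Consider a batch of $J$ rational functions of $\gamma$ of bounded degree. A binary search among their zeros and poles uses $O(1+\log J)$ trials and makes all their signs constant on $(\alpha,\beta)$.

Now simulate PROBE for all $\gamma\in(\alpha,\beta)$ at once, shrinking the interval in this way at every branch. A frame depends only on its index set. Since there are only $k$ iterations, all points that arise are rational functions of $\gamma$ of bounded degree. To evaluate at such a point, first fix its face by running the locator on it. An evaluation for one $\gamma$ in the interval is then valid for all of them.

Outside the ray searches there are $O(1)$ evaluations and $O(1)$ batches of $O(m)$ comparisons, with $|\varphi|$ handled by squaring. These cost $O(L)$ trials.

Divide each ray search into $\lceil L/s\rceil=O(1)$ blocks of $s$ tests. At most $3^s$ tests $h$ can occur in the next block. One batch fixes the signs of all the $h(c)$, and hence determines which $t_h$ are positive. We then locate all the corresponding points $c+t_he$ together. Advancing each of their locators by $s$ levels requires a batch of size at most $9^s$, and $O(1)$ such batches suffice. After that, each test in the block needs at most one evaluation and $O(1)$ comparisons. The last evaluation of the ray search is located separately. Thus the whole simulation uses $O(L)$ trials of $O(L)$ evaluations each, within the stated time.

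The simulated run is a valid run of PROBE for every $\gamma$ in the final interval. If it returns a function $f$, then $f\le\alpha$ on the simplices indexed by $\Gamma_k$, and we output $f$ with the stored point. Otherwise it returns a rational curve $\lambda(\gamma)\in\mathcal Q$ with $g(\lambda(\gamma))\ge\gamma$. Then $\beta$ is finite, and the limit of the curve as $\gamma\uparrow\beta$ is a point of value at least $\beta$. We output it with the stored function. □

## 2.3 The Search Algorithm

We can now prove Theorem 2. The algorithm keeps a current point, initially arbitrary, its value $\gamma$, and a list $F$ of affine functions that are at least $g$ on $\mathcal Q$. The set
$$K=\{\lambda\in\mathcal Q:f(\lambda)>\gamma\text{ for all }f\in F\}$$
is convex, never grows, and contains every point better than the current one.

**Algorithm** CLEAR

**Input:** An integer $r$ and a list of polytopes in $\mathcal Q$ of dimension at most $r$.

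**Output:** An updated point and list $F$ for which $K$ misses all these polytopes.

**Step 1.** Give each polytope $X$ its own copy of the locator. Repeat the following $\lceil L/s\rceil$ times.

**Step 1(a).** For each $X$, and each test $h$ in the next $s$ levels of its locator that does not vanish identically on $X$, form $X\cap\{h=0\}$. Pass all the nonempty sections, if there are any, to a *single* call of CLEAR with parameter $r-1$.

**Step 1(b).** Discard each $X$ that misses $K$. For every other $X$, find $x\in K\cap X$ by linear programming and advance its locator $s$ levels, or to its end, using the answers for $x$. Intersect $X$ with the hyperplanes and closed halfspaces given by these answers.

**Step 2.** Triangulate the remaining polytopes. While simplices remain, apply Lemma 4 to them and the current point, adopt the new point, add $f$ to $F$, and delete the simplices on which $f\le\gamma$.

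Correctness follows by induction on $r$; no sections arise when $r=0$. After Step 1(a), each test considered either vanishes on $X$ or has no zero in the convex set $K\cap X$. All points of $K\cap X$ therefore give the same answers, and Step 1(b) loses none of them.

At the end of Step 1, the last point $x$ chosen for $X$ gives all the recorded answers, and every $y\in X$ satisfies their weak forms. The half-open segment $[x,y)$ thus lies in the face of $x$. So $X$ is contained in the closure of a face and is uncut, which justifies Step 2. Calling CLEAR on $\mathcal Q$ with $r=d$ makes $K$ empty, and the current point is then a maximizer.

Each call makes $O(1)$ recursive calls and the recursion has depth $d$, so there are $O(1)$ calls in all. A list holds at most $3^{ds}$ polytopes, each defined by $O(L)$ constraints. Step 2 therefore starts with at most $3^{ds}L^{O(1)}$ simplices and applies Lemma 4 $O(L)$ times. This gives $O(L^3)$ evaluations. The further time is $(3^sL)^{O(1)}S$, which is $O(2^{\delta L}S)$ for sufficiently small $\delta'$. □

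## 2.4 Trading Precision for Evaluations

The ray searches in PROBE serve to balance the vertices of a simplex against each other. Once the barycentric coordinates of the surviving points are nearly known, neither they nor the parametric search are needed.

**Lemma 5** *For $i=1,\dots,m$, let at most $k$ vectors $y_{ij}$ represent the vertices of an uncut simplex, and let*
$$X_i=\Big\{\sum_j t_jy_{ij}:1\le t_j\le1+\tfrac1{2k}\Big\}.$$
*With $O(1)$ evaluations and $m^{O(1)}$ time, one can replace the current point by one at least as good, of value $\gamma$, and find an affine $f\ge g$ with $f\le\gamma$ on the sets represented by $\Omega(m)$ of the $X_i$.*

**Proof:** Compute a frame for the vectors $\sum_jy_{ij}$. For $i\in\Gamma'$, rescale so that $\sum_jy_{ij}=u_i$. Let $\omega=3/\kappa$ and $q_{ij}=z+\omega y_{ij}$.

Every finite multiset in $\mathbf R^d$ has a *centerpoint*, computable in polynomial time: a point such that each closed halfspace containing it contains at least a fraction $1/k$ of the multiset. As in [MaTu94], evaluate at a centerpoint of the points represented by the $q_{ij}$, and adopt it if it is better. The active function certifies $G(q_{ij})\le0$ for a fraction $1/k$ of them. Repeat on the others. After $O(1)$ rounds at most $\kappa|\Gamma'|/2$ remain uncertified. Next evaluate at the vertices of $E$, again adopting any better point. Raising $\gamma$ preserves the certificates, and from now on $\gamma$ is fixed.

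Let the vertex $e$ minimize $G$ over $E$, let $\psi$ support $G$ at $e$, and put $N=|\psi|$. Then $\psi(e)\le0$ and $G\ge-2N$ on $E$. By (F2), at least $\kappa|\Gamma'|/2$ indices satisfy both $\psi(u_i)\le-\kappa N$ and $G(q_{ij})\le0$ for all $j$. Apply $\rho/(2\omega)$-clustering to them, choose $i^\circ$ in the cluster, and let $\varphi$ support $G$ at $p=z+2\omega u_{i^\circ}$.

For $i$ in the cluster, $q=p-2\omega u_i$ lies in $E$. Hence
$$2\omega\varphi(u_i)\le G(p)-G(q)\le\psi(q)+2\omega\psi(u_i)+2N\le-2N.$$
By Lemma 1 and superadditivity,
$$\begin{aligned}2\omega\varphi(y_{ij})&\le G(p)-G(p-2\omega y_{ij})\le G(q+2\omega y_{ij})-G(q)\\&\le2G(q_{ij})-G(2z-q)-G(q)\le4N.\end{aligned}$$
On $X_i$, therefore, $2\omega\varphi\le-2N+k\cdot4N/(2k)=0$. □

To prove Theorem 3, take $s=\lceil\delta'L'\rceil$ and $\varepsilon'=\varepsilon/d$. In calls of CLEAR with parameter $r$, replace $K$ by
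$$K_r=\{\lambda\in\mathcal Q:f(\lambda)>\gamma+r\varepsilon'\text{ for all }f\in F\}.$$
Step 1 remains valid because $K_r\subseteq K_{r-1}$.

In Step 2, after triangulating, call CLEAR with parameter $r-1$ on the facets of all simplices of positive dimension. Consider a point of such a simplex with a barycentric coordinate $t\le\varepsilon'/R$. It equals $(1-t)x+tv$, where $v$ is a vertex and $x$ lies on the opposite facet. Some $f\in F$ has $f(x)\le\gamma+(r-1)\varepsilon'$, and $f$ is at most $\varepsilon'$ larger at our point. Hence every point of $K_r$ in a simplex has all its barycentric coordinates above $\varepsilon'/R$.

Now run Step 1 on the simplices with a different tree of tests. It locates each barycentric coordinate by binary search among the first $O(\log(R/\varepsilon))$ powers of $(1+\frac1{2k})^{-1}$. The tree has depth $O(L')$, and its tests are computed by repeated squaring. Afterwards, the part of $K_r$ in each simplex lies in a set represented by some $X_i$ as in Lemma 5. Applying that lemma $O(L')$ times eliminates them all.

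There are again $O(1)$ calls, now with lists of size $(3^sL')^{O(1)}$, so the bounds of Theorem 3 hold for small $\delta'$. At the end $K_d=\emptyset$, whence $\max g\le\gamma+\varepsilon$. □

# 3 Convex Optimization in Fixed Dimension

## 3.1 Listed Hyperplanes

**Corollary 1** *If $\mathcal H$ is given as a list of $n$ functions, a maximizer of $g$ can be found with $O(\log^3n)$ evaluations and $O(n\log n)$ further time.*

**Proof:** By Theorem 2 with a small $\delta$, it suffices to build, in $O(n\log n)$ time, a locator with $L=O(\log n)$ and $S=O(n^{1-c})$ for some $c=c(d)>0$. Say that $h$ *cuts* a simplex if it takes both signs on it. We use three standard tools.

1. A partition tree [Mat92] on the coefficient vectors is built in $O(n\log n)$ time and has canonical subsets of total size $O(n\log n)$. In $O(n^{1-c})$ time it reports the functions cutting a given simplex as a disjoint union of canonical subsets.
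2. For each canonical subset, one can compute in linear time a sample of constant size that gives, to within $1/4$, the fraction of the subset cutting any simplex [Mat95].
3. For weighted hyperplanes, one can in linear time divide space into $O(1)$ simplices, each cut by at most a quarter of the weight [Mat91].

The locator maintains a simplex $\Delta$ with the unknown point in its relative interior. It retrieves the canonical subsets for $\Delta$, gives each sample a total weight equal to the size of its subset, and applies the third tool. It then triangulates the resulting pieces of $\Delta$. With $O(1)$ tests it finds a new simplex, possibly of lower dimension, with the point in its relative interior. At most half of the functions cutting $\Delta$ cut the new simplex. After $O(\log n)$ rounds none is left, and the face is determined. □

## 3.2 Circuits

Suppose that a continuous concave function $g$ on $\mathcal Q$ is computed in time $T$ by a *piecewise affine* algorithm, one that only adds, scales, copies and compares values depending on $\lambda$. Suppose also that all these comparisons take place in a circuit of depth $D$, width $M$ and fan-in two, made of min gates, adders, subtractors and constant multipliers. The rest of the algorithm may use their outcomes freely. An evaluation takes $O(T)$ time: run the algorithm on affine forms at a generic infinitesimal perturbation of $\lambda$ into $\mathcal Q$.

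**Corollary 2** *Under these assumptions, $\max g$ can be computed in $O((D^d+\log^3M)T+M^{1+\delta})$ time.*

**Proof:** Let $c>0$ be a small constant. If $D>c\log M$, the bound of [AgFe93] is already $O(D^dT)$.

Otherwise, consider the subcircuit formed by a min gate and its ancestors. It has size $2^{O(D)}$. By [AgFe93, Theorem 2 and Lemma 5], a circuit of depth $D$, width $M'$ and bounded fan-in can be resolved at an unknown point with $O(D+\log M')$ sign tests, and with work per test linear in its size. Exploring all outcomes, we can list in $2^{O(D)}$ time every affine function whose sign the gate may need.

Let $\mathcal H$ be the union of these lists, together with the facets of $\mathcal Q$. For small $c$, its size is $DM\,2^{O(D)}=O(M^{1+\delta/2})$. By induction on depth, every comparison has a constant outcome on each face, so $g$ is affine there. Apply Corollary 1. □

## 3.3 Some Remarks on the Bounds

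Corollary 2 is useful when a wide, shallow circuit feeds a longer computation. If the circuit alone produces $g$, then $\log M=O(D)$ once useless gates are removed, and nothing is gained. The constants hidden in our bounds grow rapidly with $d$ and $1/\delta$, and we have not tried to reduce them.

# 4 The Lagrangian Dual of Matroidal Knapsack Problems

Consider a matroid on $n$ elements with an independence test that takes time $c(n)$. Each element $e$ has a value $v(e)$ and a size $b(e)\in\mathbf R^d$, and $C\in\mathbf R^d$ is a capacity. The Lagrangian dual of finding a most valuable base of size at most $C$ is to minimize, over $\lambda\ge0$,
$$Z(\lambda)=\lambda^TC+\max_{I\text{ a base}}\ \sum_{e\in I}w_e(\lambda),\qquad w_e(\lambda)=v(e)-\lambda^Tb(e).$$
The bound of [AgFe93] for this problem is $O((n\log n+n\,c(n))\log^dn)$.

**Corollary 3** *(a) For real data, suppose that some convex combination of bases has size strictly below $C$ in every coordinate. Then the dual can be solved with $O(\log^3n)$ greedy runs, in total time*
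$$O(n\,c(n)\log^3n+n^{1+\delta}).$$

*(b) For integer data of absolute value at most $U$, where $U\ge4$, suppose that the dual optimum is finite. Then the dual can be solved exactly with $O(\log n+\log\log U)$ greedy runs, in total time*
$$O\big(n\,c(n)(\log n+\log\log U)+n^{1+\delta}\log^\delta U\big).$$

**Proof:** Take $g=-Z$, and let $\mathcal H$ consist of the differences $w_e-w_{e'}$ and the facets of the polytope $\mathcal Q$ chosen below. The greedy algorithm depends only on the order of the weights. So $g$ is affine on faces, and one greedy run is an evaluation.

For the locator, test the facets and then resolve the sorting network of [AKS83] by the weighted search of [AgFe93], breaking ties by index. Elements adjacent in the output have been compared directly, so ties are detected too. This gives $L=O(\log n)$ and $S=O(n\log^2 n)$.

(a) Using Theorem 2 in dimension $d-1$, compute
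$$\mu=\min_{\lambda\ge0,\ \sum\lambda_i=1}\ \max_{I\text{ a base}}\ \lambda^T\Big(C-\sum_{e\in I}b(e)\Big).$$
The hypothesis gives $\mu>0$. With $V=\sum_e|v(e)|$, we have $Z(\lambda)\ge\mu\sum\lambda_i-V$ and $Z(0)\le V$. So it suffices to apply Theorem 2 on $\mathcal Q=\{\lambda\ge0:\sum\lambda_i\le1+2V/\mu\}$.

(b) The minimum is attained at a vertex of the arrangement of the hyperplanes $w_e=w_{e'}$ and $\lambda_i=0$. By Cramer's rule, the coordinates of any such vertex have numerators and a common denominator bounded by $\Delta=d!(2U)^d$. Distinct values of $Z$ at these vertices therefore differ by at least $\Delta^{-2}$.

Apply Theorem 3 with $\mathcal Q=[0,\Delta]^d$, $R=(n+1)dU\Delta$ and $\varepsilon=\Delta^{-2}/2$. Take the greedy order at the point returned, and consider the polyhedron of all $\lambda\ge0$ whose weights weakly respect this order. On it $Z$ is affine, so an optimal vertex is found in $O(n)$ time [Meg84]. That vertex belongs to the arrangement and has value within $\varepsilon$ of the minimum. It is therefore optimal. □

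The bound on independence tests improves for $d\ge4$ in part (a), and for $d\ge2$ in part (b) when $\log U=n^{O(1)}$. In these cases the total time improves as well, provided $c(n)\ge n^{\Omega(1)}$. When independence is very cheap to test, as for spanning trees, the additive term outweighs the saving.
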